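# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR A FRACTIONAL MINIMAX PROBLEM: $H^\infty$ MODEL REDUCTION WITH BOUNDEDLY MANY INPUTS AND OUTPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal $H^\infty$ model reduction is a fractional minimax problem whose denominator is convex instead of concave, and its exact solution is NP-hard. For a stable system with at most $m$ inputs and $m$ outputs, described by $L$ bits, we compute a stable model of at most the prescribed order whose error is within a factor $1+\varepsilon$ of the global optimum. The algorithm is deterministic and takes $\exp(O(m^2\log^7(L/\varepsilon)))$ bit operations, which is quasi-polynomial for fixed $m$. Frequency weights are allowed, at the cost of a bound on their conditioning inside the logarithm.

2020 *Mathematics subject classification*: 90C32, 90C47, 41A20, 93B11.

## 1. Introduction

Chandra and Kumar [7] constructed two duals without gap for the problem of minimizing $\sup_y f(x,y)/h(x,y)$, where $f$ is convex and $h$ is concave in $x$. Under these hypotheses finitely many weighted points $y$ decide global optimality. An important instance with a continuum of points $y$ violates the hypotheses. This is complex rational Chebyshev approximation, known in systems theory as $H^\infty$ model reduction, where both $f$ and $h$ are convex quadratic. For its discrete scalar version, Zhang et al. [18] studied a dual built on the same ratio of weighted sums as the second dual of [7]. They showed that it is exact precisely when Ruttan's optimality condition holds.

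Ghane and Hassibi [10] recently proved that exact $H^\infty$ model reduction is NP-hard, already for scalar systems. The published guarantees known to us lose a factor that grows with the order. Hankel-norm approximation [1, 11] and balanced truncation [8, 11] come within a factor $O(N)$ of the optimum, where $N$ is the original order. Megretski's relaxation [15] comes within a factor $n+1$ for scalar systems, where $n$ is the reduced order. The exact formulation by matrix inequalities [12] contains a rank constraint.

We prove here that, when the numbers of inputs and outputs are bounded, the factor $1+\varepsilon$ can be reached in quasi-polynomial time, with no increase of the reduced order and no loss of stability. The guarantee is relative to the optimal error, which may be exponentially smaller than the norm of the system. We keep the idea of passing to finitely many weighted points, but replace the weighted sum by a ratio of determinants. That ratio is not convex, but it can be minimized globally by dynamic programming.

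Several ingredients are borrowed. Loewner matrices measure degree in [3], and log-determinants serve as a heuristic for rank in [9]. Our low-rank estimate follows Beckermann and Townsend [5], and the splitting of the points is a one-dimensional case of [16]. Compressed Schur complements come from fast direct solvers [14]. Keeping one partial solution for each rounded state is the device of [13]; see also [2].

Section 2 states the problem and proves a smoothing lemma. Section 3 gives two finite models and the main result, Theorem 3.3. Section 4 treats special cases.

## 2. Problem Formulation and Preliminaries

Let $\mathbb T$ be the unit circle, and let $L^2$ refer to normalized measure on it. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\|F\|_\infty=\sup_{\mathbb T}\|F(y)\|$. The singular values of an operator $\Lambda$ are $\sigma_1(\Lambda)\ge\sigma_2(\Lambda)\ge\cdots$. Its Hilbert–Schmidt distance from the operators of rank at most $n$ is denoted by $e_n(\Lambda)$.

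A rational $m\times m$ matrix function is *stable* if it has no pole in the closed unit disc. It then has a realization
$$G(z)=G(0)+zC_0(I-zA_0)^{-1}B_0$$
with the eigenvalues of $A_0$ in the open disc. The least possible order of $A_0$ is its (McMillan) *degree*.

Fix $\mathbb F=\mathbb R$ or $\mathbb C$. The data are the following, with all coefficients in $\mathbb F\cap\mathbb Q(i)$.

- A realization of a stable $G$ of degree $N$, and an integer $0\le n<N$.
- Rational $m\times m$ weights $U_i,V_i$ $(1\le i\le s)$ and an integer $\kappa\ge1$ such that
$$\|U_i\|_\infty,\ \|V_i\|_\infty\le\kappa,\qquad \|U_1^{-1}\|_\infty,\ \|V_1^{-1}\|_\infty\le1 .$$

Put $\nu_y(\Delta)=\max_i\|U_i(y)\Delta V_i(y)\|$, so that $\|\Delta\|\le\nu_y(\Delta)\le\kappa^2\|\Delta\|$. The problem is

$$(P)\qquad v^*=\inf_R\ \max_{y\in\mathbb T}\ \nu_y\big(R(y)-G(y)\big),$$

where $R$ ranges over the stable functions of degree at most $n$ with coefficients in $\mathbb F$. We call such an $R$ *feasible*, and call the maximum in (P) its *error*. The unweighted problem has $s=\kappa=1$ and $U_1=V_1=I$.

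To see the fractional form, write $R=P_xQ_x^{-1}$, where $x$ lists the coefficients of two polynomial matrices. The squared error is the maximum of $f/h$ over $y$, $i$ and unit vectors $u$, with
$$f=|U_i(y)(P_x-GQ_x)(y)u|^2,\qquad h=|V_i(y)^{-1}Q_x(y)u|^2,$$
provided the $V_i$ are invertible.

Let $L\ge2$ be the bit length of the data, with all matrices and polynomials written densely. Let $1/\varepsilon$ be a positive integer, and put $\ell=L\kappa/\varepsilon$. We use three generic letters, whose values may change from line to line:

- $c$ is a positive absolute constant;
- $p$ is a quantity bounded by a fixed power of $L\kappa$;
- $q$ is a quantity bounded by a fixed power of $\ell$.

We use standard facts on algebraic numbers [4]. The eigenvalues of a rational matrix of bit length $b$ can be found to $k$ bits in time polynomial in $b$ and $k$. Their moduli, their differences and their distances from $\mathbb T$ are either zero or at least $2^{-b^{O(1)}}$.

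For a Lipschitz matrix function $F$ on $\mathbb T$, define
$$H_\pm(F)=\big(\hat F(\pm(i+j+1))\big)_{i,j\ge0},\qquad \Lambda_F(y,y')=\frac{F(y)-F(y')}{y-y'} .$$
We identify a kernel with its integral operator. Recall that $\|H_\pm(F)\|\le\|F\|_\infty$, and that $\operatorname{rank}H_+(R)=\deg R$ for stable $R$.

Expanding $\Lambda_F$ in a double Fourier series shows that its singular values are those of $H_+(F)$ and $H_-(F)$ taken together. Hence $\|\Lambda_F\|_2^2=\sum_k|k|\,\|\hat F(k)\|_2^2$, and

$$(1)\qquad \|\Lambda_F\|_2^2-\frac1{2\pi}\int_{\mathbb T}\operatorname{Im}\operatorname{tr}(F^*dF)=2\|H_-(F)\|_2^2 .$$

Let $F_+(z)=\sum_{k\ge0}\hat F(k)z^k$. Its derivative is $\sum_{i,j}\hat F(i+j+1)z^{i+j}$, which has norm at most $\|H_+(F)\|/(1-|z|^2)$. The negative frequencies are treated in the same way. Thus the Poisson mean $F_\rho$, $0<\rho<1$, satisfies

$$(2)\qquad \|F_\rho-\hat F(0)\|_\infty\le\big(\|H_+(F)\|+\|H_-(F)\|\big)\log\frac1{1-\rho}.$$

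We shall need the following known results; see [8, 11] for (a) and [11, 17] for (b).

**THEOREM 2.1.** *Let $G$ be stable of degree $N$, and let $\sigma_i=\sigma_i(H_+(G))$.*

*(a) Some stable $R$ of degree at most $n$ satisfies $\|G-R\|_\infty\le2N\sigma_{n+1}$.*

*(b) Let $\lambda>\sigma_{n+1}$ differ from every $\sigma_i$. There is a rational $\tilde G$ with $\|G-\tilde G\|_\infty\le\lambda$ whose stable part has degree at most $n$. After a Cayley transform, a realization of $\tilde G$ is given by matrix formulae that are rational in $\lambda$, a minimal realization of $G$, its adjoint and its Gramians.*

*Both constructions preserve real coefficients.*

We next introduce a local length scale. Form a list $a_1,\dots,a_{N_0}$ of points of the open disc, with multiplicities and with $N_0\le p$. It consists of the eigenvalues of $A_0$, the poles inside the disc of the entries of the weights, the reflections in $\mathbb T$ of their other poles, and the conjugates of all these points. For $|w|\le1$ put
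$$d(w)=\min\{1,\ \min_k|1-\bar a_kw|\}.$$
This function is $1$-Lipschitz, and $d(\bar w)=d(w)$. Since $1-|a_k|\ge2^{-p}$,

$$(3)\qquad d\ge2^{-p},\qquad \int_{\mathbb T}\frac{|dy|}{d(y)}\le p .$$

Let $\mathcal K\subset H^2$ be the space of polynomials of degree less than $N_0$ divided by $\prod_k(1-\bar a_kz)$. The entries of
$$\Lambda_G(y,y')=C_0(I-yA_0)^{-1}(I-y'A_0)^{-1}B_0$$
belong to $\mathcal K\otimes\mathcal K$.

**LEMMA 2.1.** *(a) For $y,y'\in\mathbb T$ and any matrix $\Delta$,*
$$|\nu_y(\Delta)-\nu_{y'}(\Delta)|\le p\|\Delta\|\min\{1,|y-y'|/d(y)\}.$$

*(b) Let $z$ be a measurable map of $\mathbb T$ into the closed disc with $|z(y)-y|\le t\,d(y)$, where $t\le1/2$. Then $\|u\circ z-u\|_{L^2}\le pt\|u\|_{L^2}$ for all $u\in\mathcal K$.*

**PROOF.** By Bernstein's inequality for rational functions [6], an entry $u$ of a weight satisfies
$$|u'(y)|\le\|u\|_\infty\sum_k\frac{1-|a_k|^2}{|y-a_k|^2}\le \frac p{d(y)} .$$
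This gives (a) when $|y-y'|\le d(y)/2$. Otherwise (a) follows from $\nu_y(\Delta)\le\kappa^2\|\Delta\|$.

For (b), use the orthonormal basis
$$u_k(w)=\frac{(1-|a_k|^2)^{1/2}}{1-\bar a_kw}\prod_{j<k}\frac{w-a_j}{1-\bar a_jw}$$
of $\mathcal K$. On the segment from $y$ to $z(y)$, each factor of the product has modulus at most $1$ and derivative at most $4/d(y)$. The first factor changes by a relative amount at most $2t$. Hence $|u_k(z(y))-u_k(y)|\le6N_0t|u_k(y)|$, and (b) follows. ∎

The poles of an optimal $R$ are unknown, so its error function may vary on scales much finer than $d$. The next lemma removes these scales. Its constants do not involve the norm of $G$.

**LEMMA 2.2.** *Let $R$ be feasible with error at most $1$, and let $0<\eta\le1/4$. Put $z(w)=(1-\eta d(w))w$ and $F(y)=(R-G)(z(y))$. Then*

$$(4)\qquad \|F\|_\infty\le1,\qquad \|F'(y)\|\le\frac2{\eta d(y)}\ \text{ a.e.},\qquad \nu_y(F(y))\le1+p\sqrt\eta,$$

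$$(5)\qquad \|H_-(F)\|_2\le p\eta,\qquad e_n(\Lambda_G+\Lambda_F)\le p\eta .$$

**PROOF.** Let $\Delta=R-G$. Then $\|\Delta\|_\infty\le1$ and $\deg\Delta\le2N$, so $\|\Lambda_\Delta\|_2^2\le2N$. The map $z(w)-w$ is $2\eta$-Lipschitz.

The first two bounds in (4) follow from the maximum principle and Cauchy's estimate. Further, $F(y)$ is a Poisson average of the values $\Delta(y')$, and the points with $|y'-y|>\sqrt\eta\,d(y)$ carry mass at most $c\sqrt\eta$. Convexity of $\nu_y$ and Lemma 2.1(a) give the third bound.

Extend $F$ to the disc as $\Delta\circ z$. Stokes' theorem gives
$$\hat F(-k)=\frac1\pi\iint w^{k-1}\,\bar\partial(\Delta\circ z)\qquad(k\ge1).$$
The map $z$ is injective, its Jacobian is at least $1/4$, and $|\bar\partial z|\le2\eta$. By Bessel's inequality and a change of variables,
$$\|H_-(F)\|_2^2\le\frac1\pi\iint\|\bar\partial(\Delta\circ z)\|_2^2\le\frac{16\eta^2}\pi\iint\|\Delta'\|_2^2\le32N\eta^2 .$$

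Define $\Gamma:H^2\to L^2$ by $\Gamma u=u\circ z$. The radial maximal theorem gives $\|\Gamma\|\le c$. Let $\Gamma_1$ equal the inclusion on $\mathcal K$ and equal $\Gamma$ on $H^2\ominus\mathcal K$. By Lemma 2.1(b), $\|\Gamma_1-\Gamma\|\le p\eta$. The kernel
$$(\Gamma_1\otimes\Gamma_1)\Lambda_R=\Lambda_G+(\Gamma_1\otimes\Gamma_1)\Lambda_\Delta$$
has rank at most $n$. Its last term is within $p\eta$ of $(\Gamma\otimes\Gamma)\Lambda_\Delta$ in Hilbert–Schmidt norm. Finally,
$$\Lambda_F(y,y')=\big((\Gamma\otimes\Gamma)\Lambda_\Delta\big)(y,y')\cdot\frac{z(y)-z(y')}{y-y'},$$
and the last factor is within $2\eta$ of $1$. This proves (5). ∎

## 3. Two Finite Models

We first consider the error level $1$; other levels are reached by scaling $G$. Let $p_1$ be a sufficiently large fixed power of $L\kappa$, and then let $p_2$ be a sufficiently larger one. Put
$$\eta=(\varepsilon/p_2)^2,\qquad \tau=\eta^8,\qquad \beta=p_1\eta .$$
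The quantities $p$ below never depend on $p_2$.

**MODEL I.** Divide $\mathbb T$ into its four quadrants, and subdivide arcs repeatedly into four equal parts. Using approximate values of $d$, we obtain arcs $I_1,\dots,I_M$ in cyclic order, symmetric under conjugation, with
$$c\tau d(y)\le|I_j|\le\tau d(y)\qquad(y\in I_j).$$
By (3), $M\le p/\tau\le q$. The normalized measure of $I_j$ is $\omega_j^2$, where $\omega_j$ is a power of $1/2$.

Choose a *node* $y_j$ with rational coordinates in the middle third of $I_j$, again symmetrically. For $i\ne j$ we have $|y_i-y_j|\ge c(|I_i|+|I_j|)$.

The unknown is a cyclic sequence $D=(D_1,\dots,D_M)$ of $m\times m$ matrices, which stand for the errors at the nodes. Call $D$ *admissible* if its entries lie in $(\tau/m)(\mathbb Z+i\mathbb Z)$ and

$$(6)\qquad \nu_{y_j}(D_j)\le1+\varepsilon,\qquad \|D_{j+1}-D_j\|\le6\eta^7\qquad\text{for all }j.$$

When $\mathbb F=\mathbb R$, we also require conjugate nodes to carry conjugate matrices. An admissible sequence has $\|D_j\|\le2$.

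Let $A$ be the matrix with blocks $\omega_i\omega_j\Lambda_G(y_i,y_j)$, where $\Lambda_G(y,y)=G'(y)$. Let $K$ have blocks $\omega_i\omega_j(y_i-y_j)^{-1}I$ off the diagonal and zero blocks on it. Then $\|K\|\le cM$. Regarding $D$ as block diagonal, put
$$\Lambda_D=DK-KD.$$
A matrix with blocks $\omega_i\omega_jB_{ij}$ will be identified with the kernel equal to $B_{ij}$ on $I_i\times I_j$. The two have the same nonzero singular values.

Define
$$\Psi(D)=\sum_i g\!\left(\frac{\sigma_i(A+\Lambda_D)}{2\beta}\right),\qquad g(t)=\log\frac{4(1+t^2)}{4+t^2},$$
$$\Phi(D)=\|\Lambda_D\|_2^2-\frac1{2\pi}\sum_j\operatorname{Im}\operatorname{tr}(D_j^*D_{j+1}).$$
The function $g$ increases from $0$ to $\log4$, and

$$(7)\qquad \log4-3/t^2\le g(t)\le t^2 .$$

Thus $\Psi/\log4$ is a smoothed degree, while by (1) $\Phi$ measures the failure of analyticity. The first model is:

$$(P1)\qquad \text{find an admissible }D\text{ with }\ \Psi(D)\le(n+\tfrac12)\log4\ \text{ and }\ \Phi(D)\le3\beta^2 .$$

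**LEMMA 3.1.** *Let $F$ be Lipschitz, with $\|F\|_\infty\le c$ and $\|F'\|\le c/(\eta d)$ a.e. Suppose that $\|F(y)-D_j\|\le c\eta^7$ for $y\in I_j$. Then*

$$(8)\qquad \big|\Phi(D)-2\|H_-(F)\|_2^2\big|\le p\eta^2,$$

$$(9)\qquad e_n(A+\Lambda_D)\le4e_n(\Lambda_G+\Lambda_F)+p\eta,$$

$$(10)\qquad \sigma_{n+1}(\Lambda_G+\Lambda_F)\le4\sigma_{n+1}(A+\Lambda_D)+p\eta .$$

**PROOF.** Use the derivative bound when $|y-y'|\le d(y)/2$, and the uniform bound otherwise. This gives
$$\|\Lambda_F(y,y')\|\le\frac{c}{\eta\,(|y-y'|+d(y))}.$$
By (3), $\|\Lambda_F\|_2\le p/\eta$.

Let $y\in I_i$ and $y'\in I_j$ with $i\ne j$. Then
$$(y_i-y_j)(\Lambda_D-\Lambda_F)(y,y')=(D_i-F(y))-(D_j-F(y'))+\big((y-y_i)-(y'-y_j)\big)\Lambda_F(y,y').$$
The right side has norm at most $c\eta^7$, and $|y_i-y_j|\ge c(|y-y'|+\tau d(y))$. Therefore
$$\|(\Lambda_D-\Lambda_F)(y,y')\|\le\frac{c\eta^7}{|y-y'|+\tau d(y)} .$$
This also holds for $i=j$, where $\Lambda_D$ vanishes. Squaring and integrating gives $\|\Lambda_D-\Lambda_F\|_2\le p\eta^3$. Hence $\|\Lambda_D\|_2^2$ and $\|\Lambda_F\|_2^2$ differ by at most $p\eta^2$.

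Between consecutive nodes, $\int\operatorname{Im}\operatorname{tr}(F^*dF)$ differs from $\operatorname{Im}\operatorname{tr}(F(y_j)^*F(y_{j+1}))$ by at most $cm\eta^{14}$. Write $D_j=F(y_j)+r_j$. Replacing $F(y_j)$ by $D_j$ changes the sum of these terms by
$$\sum_j\operatorname{Im}\operatorname{tr}\big(r_j^*(F(y_{j+1})-F(y_{j-1})+r_{j+1})\big).$$
The total error is at most $cmM\eta^{14}\le p\eta^6$. Now (1) gives (8).

Define $\Sigma$ on $L^2$ as follows. It sends $u\in\mathcal K$ to the step function with values $u(y_j)$, and it is the identity on $\mathcal K^\perp$. By Lemma 2.1(b), $\|\Sigma-I\|\le p\tau\le1/2$. Since $(\Sigma\otimes\Sigma)\Lambda_G=A$ exactly,
$$\|(\Sigma\otimes\Sigma)(\Lambda_G+\Lambda_F)-(A+\Lambda_D)\|_2\le p\eta^3 .$$
Both $\Sigma$ and $\Sigma^{-1}$ have norm at most $2$, so (9) and (10) follow. ∎

The next theorem relates (P) and (P1).

**THEOREM 3.1.** *(a) If some feasible $R$ has error at most $1$, then some admissible $D$ satisfies $\Psi(D)\le n\log4+1/4$ and $\Phi(D)\le\beta^2$.*

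*(b) From any solution of* (P1) *one can compute, in $q$ bit operations, a realization over $\mathbb F\cap\mathbb Q(i)$ of a feasible $R$ with error at most $1+2\varepsilon$.*

**PROOF.** (a) Take $F$ from Lemma 2.2. Round $F(y_j)$ to the grid, symmetrically if $\mathbb F=\mathbb R$, to obtain $D_j$ with $\|D_j-F(y_j)\|\le\tau$. By (4), $F$ varies by at most $2\eta^7$ on each arc, and $D$ is admissible when $p_2$ is large.

By (5), (8) and (9), a sufficiently large $p_1$ gives $\Phi(D)\le\beta^2$ and $e_n(A+\Lambda_D)\le\beta$. The first $n$ singular values contribute at most $n\log4$ to $\Psi$. By (7), the others contribute at most $1/4$.

(b) Let $t=\sigma_{n+1}(A+\Lambda_D)/(2\beta)$. We have $(n+1)g(t)\le(n+\frac12)\log4$, so (7) gives $t^2\le5(n+1)$.

Let $F$ interpolate the values $D_j$ at the nodes and be affine in the complex variable $y$ between consecutive nodes. By (6), $F$ satisfies the hypotheses of Lemma 3.1. That lemma and Lemma 2.1(a) give

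$$(11)\qquad \sigma_{n+1}(H_+(G+F))\le p\eta,\qquad \|H_-(F)\|\le p\eta,\qquad \nu_y(F(y))\le1+\varepsilon+p\eta .$$

We first replace $F_+$ by a rational function. Let $S_j$ be the slope of $F$ between $y_j$ and $y_{j+1}$. Integration by parts in Cauchy's integral gives
$$F_+''(z)=\frac1{2\pi i}\sum_j\frac{S_j-S_{j-1}}{y_j-z}.$$
Thus $F_+$ is an affine function plus a linear combination of the functions $\chi(z/y_j)$, where
$$\chi(u)=(1-u)\log(1-u)=-\int_0^1\frac{u(1-u)}{1-tu}\,dt .$$
All coefficients are explicit and have norm at most $2^q$.

For $|u|\le1$ the integrand is bounded by $2$. Discard the range $t>1-2^{-k}$. On each interval $[1-2^{-j},1-2^{-j-1}]$, $j<k$, keep $k$ terms of the Taylor series in $t$ about the midpoint. This series is geometric with ratio at most $1/3$. We obtain a stable rational approximation to $\chi$ of degree $O(k^2)$ and error $O(2^{-k})$.

In time $q$ we therefore get a stable $F_1$, with coefficients in $\mathbb Q(i)$, such that $\|F_1-F_+\|_\infty\le\eta$. If $\mathbb F=\mathbb R$, averaging $F_1(z)$ with $\overline{F_1(\bar z)}$ makes its coefficients real.

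Apply Theorem 2.1(b) to $G+F_1$ with a rational $\lambda$ of size $p\eta$, as (11) permits. Let $R_0$ be the stable part of the result, with its constant term chosen so that $R_0(0)=G(0)+F_1(0)$. Then $\deg R_0\le n$. The function $G+F-R_0$ has mean of norm at most $\eta$, and both its Hankel operators have norm at most $p\eta$.

The Lipschitz constant of $G+F$ is at most $2^p/\eta$. Hence $\|(G+F)_\rho-(G+F)\|_\infty\le\eta$ for a rational $\rho$ with $1-\rho=2^{-p}\eta^4$. The function $R(z)=R_0(\rho z)$ is feasible, and (2) gives
$$\|R-G-F\|_\infty\le p\eta\log(1/\eta).$$
By (11) and the choice of $\eta$, its error is at most $1+3\varepsilon/2$.

It remains to round $R$. The Gramians solve rational linear systems, so the realization in Theorem 2.1(b) is computed exactly. Its stable part is obtained by restricting to the range of a spectral projector. By eigenvalue separation, this projector has norm at most $2^q$ and can be approximated to any polynomial number of bits in polynomial time. Its nonzero singular values are at least $1$, so an orthonormal basis of its range can be approximated likewise.

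After undoing the Cayley transform, we thus approximate a realization of $R$ of order at most $n$, with entries bounded by $2^q$. Its state matrix $A_R$ has spectral radius at most $\rho$. Cramer's rule gives $\|(I-zA_R)^{-1}\|\le2^q$ on the closed disc. Rounding to a sufficiently large number $q$ of bits therefore preserves stability and changes the error by at most $\varepsilon/2$. ∎

**MODEL II.** We now rewrite $\Psi$ and $\Phi$ through determinants of matrices of moderate norm. This is needed because $\|A\|$ may be exponentially large.

For $B\in\{A,0\}$ and $\delta>0$, put
$$\varphi_{B,\delta}(D)=\log\det\big(\delta^2I+(B+\Lambda_D)^*(B+\Lambda_D)\big).$$
Then

$$(12)\qquad \Psi=mM\log4+\varphi_{A,2\beta}-\varphi_{A,4\beta}.$$

For admissible $D$ we have $\|\Lambda_D\|_2\le q$. Since $0\le t-\log(1+t)\le t^2$ for $t\ge0$, a sufficiently large fixed power $\delta_1$ of $\ell$ gives

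$$(13)\qquad \Big|\,\|\Lambda_D\|_2^2-\delta_1^2\big(\varphi_{0,\delta_1}(D)-\varphi_{0,\delta_1}(0)\big)\Big|\le\beta^2/4 .$$

Fix one of the three pairs $(B,\delta)$ occurring in (12) and (13). Write $\mathcal H(B)=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}$, and set
$$K_1=\begin{pmatrix}-K^*&0\\0&K\end{pmatrix},\qquad J=(I\ \ K_1^*),\qquad E=\begin{pmatrix}0&\mathcal H(D)\\ \mathcal H(D)&0\end{pmatrix},$$
$$Z=(\mathcal H(B)-i\delta I)^{-1},\qquad W=J^*ZJ .$$
Direct multiplication gives $\mathcal H(\Lambda_D)=JEJ^*$. The eigenvalues of $\mathcal H(B+\Lambda_D)$ are $\pm\sigma_j(B+\Lambda_D)$. Consequently

$$(14)\qquad \varphi_{B,\delta}(D)=\varphi_{B,\delta}(0)+\log|\det(I+EW)| .$$

Moreover,
$$(I+EW)^{-1}=I-EJ^*\big(\mathcal H(B+\Lambda_D)-i\delta I\big)^{-1}J.$$
The resolvent of a Hermitian matrix at $i\delta$ has norm at most $1/\delta$. Hence, for every $D$ with $\|D_j\|\le2$, admissible or not,

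$$(15)\qquad \|Z\|\le q,\qquad \|W\|\le q,\qquad \|(I+EW)^{-1}\|\le q .$$

Call a pair of conjugate nodes a *site*, and give it the coordinate $x=\operatorname{Re}y$. Distinct sites have distinct coordinates. Every row and column of the above matrices belongs to a site. The matrix $W$ does not depend on $D$. The matrix $E$ is block diagonal with respect to sites, and each block depends only on the values of $D$ at that site.

For a set $S$ of sites, let $\bar S$ denote its complement. Subscripts $S$ and $\bar S$ denote the corresponding blocks.

**LEMMA 3.2.** *One can construct a binary tree of sets of sites with the following properties. Its root is the set of all sites, its leaves are singletons, the children of a set partition it, and its depth is $O(\log M)$. For every set $S$ in the tree:*

*(a) only $O(\log M)$ nodes in $S$ have a neighbouring node outside $S$;*

*(b) for $0<\zeta<1$ there is an orthogonal projection $\Pi_S$ of rank $O(m\log^2M\,\log(\ell/\zeta))$ such that*
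$$\|(I-\Pi_S)W_{S\bar S}\|\le\zeta,\qquad \|W_{\bar SS}(I-\Pi_S)\|\le\zeta .$$

*The construction takes time polynomial in $\ell$ and $\log(1/\zeta)$.*

**PROOF.** We split a set of $r\ge2$ sites into an inner and an outer part, each of size at most $7r/8$. For suitable $x_0$ and $t>0$, the parts will satisfy
$$|x-x_0|\le t\Big(1-\frac1{4r}\Big)\ \text{ (inner)},\qquad |x-x_0|\ge t\Big(1+\frac1{4r}\Big)\ \text{ (outer)}.$$

If $r<8$, take a single site as the inner part. Otherwise let $[x_0-b,x_0+b]$ be a shortest interval containing $\lfloor r/4\rfloor$ of the sites. By minimality, $(x_0-2b,x_0+2b)$ contains at most $3r/4$ of them. The numbers $|x-x_0|$ leave a gap of length at least $b/r$ in $[b,2b]$. Take $t$ to be the midpoint of this gap.

Repeating the split gives a tree of depth $O(\log M)$. Each of its sets is cut out by $O(\log M)$ intervals and complements of intervals. This proves (a).

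Let $X$ be the diagonal matrix of site coordinates, of whatever order is needed. With $x_j=\operatorname{Re}y_j$ we have
$$x_i-x_j=\tfrac12(y_i-y_j)(1-\bar y_i\bar y_j).$$
Thus $XA-AX$ has blocks $\frac12\omega_i\omega_j(1-\bar y_i\bar y_j)(G(y_i)-G(y_j))$, and its rank is at most $4m$. It follows that
$$XZ-ZX=-Z\big(X\mathcal H(B)-\mathcal H(B)X\big)Z$$
has rank at most $8m$. By the same identity, every block of $XK_1-K_1X$ between disjoint sets of sites has rank at most $4m$.

Let $C$ be a block of $Z$, $K_1$ or one of their adjoints, with rows in the inner part and columns in the outer part of a split. Put
$$u=\frac{t+x-x_0}{t-x+x_0},\qquad \psi(x)=\prod_{|j|\le j_0}\frac{u-2^j}{u+2^j},\qquad j_0=\lceil\log_2 9M\rceil .$$
On both parts $1/(9M)\le|u|\le9M$, with $u>0$ on the inner part and $u<0$ on the outer part. Hence $|\psi|\le1/3$ on the inner part and $|1/\psi|\le1/3$ on the outer part.

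Write $\psi^k=\pi_1/\pi_2$, with polynomials of degree $O(k\log M)$. The matrix $C-\psi^k(X)C\psi^{-k}(X)$ is within $9^{-k}\|C\|$ of $C$. It is the entrywise product of $XC-CX$ with the matrix of values
$$\frac{\pi_2(x)\pi_1(x')-\pi_1(x)\pi_2(x')}{(x-x')\,\pi_2(x)\,\pi_1(x')},$$
where $x$ and $x'$ are the row and column coordinates. The numerator is divisible by $x-x'$, so the latter matrix has rank $O(k\log M)$. The entrywise product therefore has rank $O(mk\log M)$. Taking adjoints covers the blocks in the opposite direction.

For $S$ in the tree, $\bar S$ is the union of the siblings of $S$ and of its ancestors. Hence the $(S,\bar S)$ and $(\bar S,S)$ blocks of $Z$, $K_1$ and $K_1^*$ are within $q\,9^{-k}$ of matrices of rank $O(mk\log^2M)$. The product rule
$$(C_1C_2)_{S\bar S}=(C_1)_{SS}(C_2)_{S\bar S}+(C_1)_{S\bar S}(C_2)_{\bar S\bar S}$$
and (15) give the same conclusion for $W$.

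Take $k=O(\log(\ell/\zeta))$ large enough. Let $\Pi_S$ project onto the sum of the ranges of the approximants to $W_{S\bar S}$ and $(W_{\bar SS})^*$. All the matrices involved are explicit and have entries in $\mathbb Q(i)$, which gives the time bound. ∎

**THEOREM 3.2.** *In $\exp(O(m^2\log^7\ell))$ bit operations one can compute a list of admissible sequences with the following property. For every admissible $D$, the list contains a $D'$ with*
$$|\Psi(D')-\Psi(D)|\le\tfrac14,\qquad |\Phi(D')-\Phi(D)|\le\beta^2 .$$

**PROOF.** Let $\zeta$ be the reciprocal of a large fixed power of $\ell$, to be chosen last. The quantities $q$ in this proof do not depend on $\zeta$.

A *partial sequence* on $S$ assigns matrices to the nodes of $S$ and satisfies all admissibility conditions that involve only those nodes. For each of the three pairs $(B,\delta)$, put
$$\Theta_S=(I+E_SW_{SS})^{-1}E_S .$$
Extend the partial sequence by zero. Then $I+EW$ is block triangular, so (15) shows that the inverse exists and has norm at most $q$. Thus $\|\Theta_S\|\le q$ and $\big|\log|\det(I+E_SW_{SS})|\big|\le q$.

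The *signature* of a partial sequence on a set $S$ of the tree consists of:

1. its values at the nodes of $S$ that have a neighbour outside $S$;
2. the sum of $\operatorname{Im}\operatorname{tr}(D_j^*D_{j+1})$ over neighbouring pairs within $S$;
3. for each pair $(B,\delta)$, the number $\log|\det(I+E_SW_{SS})|$ and the matrix of $\Pi_S\Theta_S\Pi_S$ on the range of $\Pi_S$.

In item 3 we use a fixed orthogonal basis over $\mathbb Q(i)$, with vectors of length between $1/2$ and $1$. The numbers in items 2 and 3 are rounded to a grid of mesh $\zeta$, with error $O(\zeta)$.

The rank of $\Pi_S$ is $O(m\log^3\ell)$. A signature therefore has $O(m^2\log^6\ell)$ entries, each with $\ell^{O(1)}$ possible values. So there are at most $\exp(O(m^2\log^7\ell))$ signatures.

We claim the following exchange property. Let $D$ be admissible, and replace its restriction to $S$ by a partial sequence with the same signature. Then the result is admissible, and each $\varphi_{B,\delta}$, as well as $\sum_j\operatorname{Im}\operatorname{tr}(D_j^*D_{j+1})$, changes by at most $q\zeta$.

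Items 1 and 2 give admissibility and the assertion about the sum. For $\varphi_{B,\delta}$ we use (14) and the factorization
$$\det(I+EW)=\det(I+E_SW_{SS})\det C,\qquad C=I+E_{\bar S}\big(W_{\bar S\bar S}-W_{\bar SS}\Theta_SW_{S\bar S}\big).$$
The logarithm of the modulus of the first factor changes by $O(\zeta)$. By item 3 and Lemma 3.2(b), the new Schur complement $C'$ satisfies $\|C'-C\|\le q\zeta$.

Now $C^{-1}$ is a block of $(I+EW)^{-1}$, so $\|C^{-1}\|\le q$. The order of $C$ is at most $q$. Hence
$$\log|\det C'|-\log|\det C|\le q\log\big(1+\|C^{-1}\|\,\|C'-C\|\big)\le q\zeta .$$
The same bound holds with $C$ and $C'$ exchanged. This proves the claim.

Process the tree from the leaves to the root. At a leaf, enumerate all $q^{O(m^2)}$ partial sequences. At any other set, join each pair of sequences kept at its two children, and discard the pairs that violate (6). In either case, keep one sequence for each signature that occurs.

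A signature is computed in time polynomial in $\ell$, by exact linear algebra and approximate logarithms. This gives the stated running time.

Finally, let $D$ be admissible. Visit the sets of the tree in the same order. At each set $S$, replace the current restriction to $S$ by the kept sequence with the same signature. Such a sequence exists, because $S$ is a leaf or the restrictions to its children are already kept sequences.

After at most $2M$ replacements we reach a sequence $D'$ kept at the root. Each quantity in the exchange property has changed by at most $2Mq\zeta$. By (12) and (13), a sufficiently small $\zeta=\ell^{-O(1)}$ gives the two required inequalities. ∎

We can now prove the main result.

**THEOREM 3.3.** *Let $G$, $n$, the weights and $\kappa$ be as in Section 2, over $\mathbb F=\mathbb R$ or $\mathbb C$. A deterministic algorithm computes a realization over $\mathbb F\cap\mathbb Q(i)$ of a stable $R$ of degree at most $n$ such that*
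$$\max_{y\in\mathbb T}\nu_y\big(R(y)-G(y)\big)\le(1+\varepsilon)v^* .$$
*It uses $\exp\big(O(m^2\log^7(L\kappa/\varepsilon))\big)$ bit operations, where the implied constant is absolute.*

**PROOF.** Let $\sigma_{n+1}=\sigma_{n+1}(H_+(G))$, which is positive because $n<N$. A feasible $R$ has Hankel rank at most $n$. This fact and Theorem 2.1(a) give
$$\sigma_{n+1}\le v^*\le2N\kappa^2\sigma_{n+1}.$$
The number $\sigma_{n+1}^2$ is an eigenvalue of the product of the Gramians. We can therefore compute in polynomial time a rational $\sigma$ with $\sigma\le\sigma_{n+1}\le2\sigma$.

For each level
$$v=(1+j\varepsilon)\sigma,\qquad 0\le j\le4N\kappa^2/\varepsilon,$$
apply Theorem 3.2 to $G/v$. This scaling changes $\log\ell$ by at most a constant factor. Evaluate $\Psi$ and $\Phi$ on the list to within $1/20$ and $\beta^2/4$ respectively. Accept a sequence if these values certify that it solves (P1).

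Suppose that $v>v^*$. By Theorems 3.1(a) and 3.2, the list contains a sequence with $\Psi\le n\log4+1/2$ and $\Phi\le2\beta^2$. It is accepted, since $1/2+1/10<\log2$. Hence the least level at which a sequence is accepted satisfies
$$v\le v^*+\varepsilon\sigma\le(1+\varepsilon)v^*.$$

Apply Theorem 3.1(b) at this level, and multiply the result by $v$. Its error is at most $(1+2\varepsilon)(1+\varepsilon)v^*\le(1+5\varepsilon)v^*$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

**REMARK 1.** Theorem 3.3 is a complexity result, and we do not claim that the algorithm is practical. The bound is exponential in $m^2$, and it ceases to be quasi-polynomial when $\kappa$ is exponentially large. We have not shown that polynomial time suffices for fixed $m\ge2$ and fixed $\varepsilon$.

## 4. Special Cases

(1) With $m=1$ and no weights, (P) is Chebyshev approximation of a stable rational function on the unit disc by rational functions of type $(n,n)$. The exact problem is NP-hard [10]. For every fixed $k$, Theorem 3.3 gives relative accuracy $\exp(-\log^kL)$ in quasi-polynomial time. Approximation to that accuracy is therefore not NP-hard unless every problem in NP has a quasi-polynomial algorithm. The same conclusion holds whenever $m$ and $\log\kappa$ are bounded by fixed powers of $\log L$.

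(2) The usual discrete-time and continuous-time reduction problems become (P) under $z\mapsto1/z$ and the Cayley transform respectively. Both substitutions preserve degree, norm and real coefficients. A rectangular system is padded with zeros, and its weights with identity blocks. This does not change the optimum, because deleting the added rows or columns of $R$ increases neither its degree nor its error. Thus $m$ may be taken as the larger of the numbers of inputs and outputs.

(3) For $s>1$, (P) minimizes the largest of several frequency-weighted errors, as in generalized fractional programming. Only one pair of weights need be invertible. If $G$ is invertible on $\mathbb T$, taking $U_1$ to be a suitable multiple of $G^{-1}$ and $V_1=I$ gives the relative-error problem, with $\kappa=O(\|G\|_\infty\|G^{-1}\|_\infty)$.

(4) Let a tolerance $v>0$ be given, and let $n^*$ be the least degree of a stable model with error at most $v$. Apply Theorem 3.3 for $n=0,1,\dots,N-1$ in turn, and stop at the first model with error at most $(1+\varepsilon)v$; if there is none, return $G$. Within the same time bound, apart from a polynomial cost in the bit length of $v$, this gives a stable model of degree at most $n^*$ and error at most $(1+\varepsilon)v$.
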